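# The Star Degree Centrality Problem: A Complexity Dichotomy for *H*-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *star degree centrality* (SDC) problem asks for an induced star whose open neighborhood is as large as possible. It is known to be $\mathcal{NP}$-complete on bipartite graphs and solvable in polynomial time on trees. We determine its complexity on $H$-free graphs for every fixed graph $H$. The problem is polynomial if $H$ is an induced subgraph of one of the following: a star with one edge subdivided once, a fork plus isolated nodes, a claw plus a disjoint edge, or a claw with one edge subdivided twice. For every other $H$ it is $\mathcal{NP}$-complete. The classification is the same whether the center is free or prescribed. We also solve the problem in polynomial time on chordal graphs. In particular, a published claim of $\mathcal{NP}$-completeness on split graphs is incorrect unless $\mathcal P=\mathcal{NP}$.

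**Key words:** Star degree centrality; Complexity dichotomy; Forbidden induced subgraphs

## 1 Introduction

Centrality measures rank the nodes of a network by importance, and group centrality [Everett and Borgatti 1999] extends them to sets of nodes. Requiring the set to have a particular structure leads to a range of optimization problems, surveyed by Camur and Vogiatzis [2024]. Star degree centrality (SDC) is one of these. Vogiatzis and Camur [2019] introduced it to detect essential proteins in interaction networks. It scores a node by the largest number of neighbors that an induced star centered there can have.

Vogiatzis and Camur [2019] proved that finding the best star is $\mathcal{NP}$-hard. Camur et al. [2022] strengthened this result to bipartite graphs, solved the problem on trees and windmill graphs, and stated that it is $\mathcal{NP}$-complete on split graphs. To our knowledge, these are the strongest earlier results on restricted graph classes. In this work we classify all classes defined by one forbidden induced subgraph $H$. The bipartite result gives hardness when $H$ contains an odd cycle, and we settle every remaining $H$. We also correct the statement on split graphs.

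Such classifications have been studied for two related problems. Dominating Set is polynomial when $H$ is an induced subgraph of some $P_4+sP_1$ and $\mathcal{NP}$-complete otherwise [Korobitsin 1992]. For Maximum Weight Independent Set (MWIS), the published classification is incomplete; see Chudnovsky and Rzążewski [2026]. SDC behaves differently from both. It is easy on $P_5$-free graphs, where Dominating Set is hard. It is hard on $P_6$-free graphs, where MWIS is polynomial [Grzesik et al. 2022].

The paper is organized as follows. Section 2 defines the problem. Section 3 states the dichotomy, gives the algorithms and reductions, and shows that they cover every $H$. Section 4 concludes. Appendix A proves a lemma used in one of the algorithms.

## 2 Problem Definition

Let $G=(V,E)$ be a finite simple graph. We write $u\sim v$ if $u$ and $v$ are adjacent. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$. The set $S$ is *dominating* if $N[S]=V$. Two disjoint sets are *complete* to each other if all edges between them are present, and *anticomplete* if none is. A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$.

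**Definition 1.** A *star* with *center* $c$ is a set $S=\{c\}\cup L$, where the set of *leaves* $L\subseteq N(c)$ is independent and possibly empty. The *star degree centrality* $\vartheta_c$ is the maximum of $|N(S)|$ over all stars with center $c$.

**Definition 2.** (Star Degree Centrality) Given $G$ and an integer $\ell$, decide whether $\vartheta_c\ge\ell$ for some node $c$. In the version with a *prescribed center*, $c$ is part of the input.

Maximizing $|N(S)|$ is the same as minimizing the *deficiency*
$$\delta(S)=|V|-|N(S)|=|S|+|V\setminus N[S]|.$$

**Example 1.** Let $V=\{c\}\cup A\cup B$, where $A=N(c)$ is independent, $B$ is a nonempty clique, and each node of $B$ has a neighbor in $A$. Computing $\vartheta_c$ amounts to covering $B$ with the fewest nodes of $A$, which is Set Cover. However, for adjacent $a\in A$ and $b\in B$, the set $\{a,b,c\}$ is a dominating star centered at $a$. The best star overall therefore has at most three nodes. Thus hardness for a prescribed center does not carry over automatically, and our reductions must control every possible center.

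We write $P_t$ and $C_t$ for the path and cycle on $t$ nodes, and $+$ for disjoint union. We also use the following trees.

- $S_{i_1,\dots,i_k}$ consists of paths with $i_1,\dots,i_k$ edges that share one end. The *claw* is $K_{1,3}=S_{1,1,1}$ and the *fork* is $S_{1,1,2}$.
- The *broom* $\mathrm{Br}_r$ is $S_{1,\dots,1,2}$ with $r$ subscripts equal to one.
- The *double star* $\mathrm{DS}$ is the six-node tree with two adjacent nodes of degree three.

We denote an induced $S_{1,1,k}$ by $(x;\,y,z;\,u_1,\dots,u_k)$, where $x$ is the branch node, $y$ and $z$ are the short legs, and $u_1,\dots,u_k$ is the remaining leg.

## 3 Complexity Discussion

**Theorem 1.** *Let $H$ be a fixed graph.*

*(a) Suppose that $H$ is an induced subgraph of one of*
$$\mathrm{Br}_r\ (r\ge1),\qquad S_{1,1,2}+sP_1\ (s\ge1),\qquad K_{1,3}+P_2,\qquad S_{1,1,3}.$$
*Then, on $H$-free graphs, an optimal star for every center can be computed in polynomial time.*

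*(b) Otherwise, the SDC problem is $\mathcal{NP}$-complete on $H$-free graphs, both with a free and with a prescribed center.*

The degree of the polynomial in (a) depends on $H$.

### 3.1 Polynomial-Time Cases

We use three known polynomial-time algorithms: for maximum matching [Edmonds 1965], for MWIS on chordal graphs [Frank 1976], and for MWIS on fork-free graphs [Lozin and Milanič 2008]. The last class includes all claw-free graphs.

Fix a center $c$. Let $A=N(c)$, and let $B$ be the set of nodes at distance two from $c$. A star with leaf set $L$ has $|A|+f(L)$ neighbors, where
$$f(L)=|N(L)\cap B|-|L|.$$
For the rest of this subsection, $L$ is an optimal leaf set of minimum cardinality. A node $b\in B$ is a *private neighbor* of $l\in L$ if $N(b)\cap L=\{l\}$.

**Lemma 1.** *Every leaf in $L$ has at least two private neighbors.*

*Proof.* Deleting a leaf with $j$ private neighbors changes $f$ by $1-j$. This change must be negative. □

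**Proposition 1.** *An optimal star centered at $c$ can be found in polynomial time on chordal graphs. On split graphs, some optimal star centered at $c$ has at most one leaf.*

*Proof.* A chordal graph has no induced $C_4$, so $N(b)\cap A$ is a clique for each $b\in B$. Hence $f(I)=\sum_{a\in I}(|N(a)\cap B|-1)$ for every independent $I\subseteq A$, and it suffices to solve MWIS on $G[A]$.

If $L$ has two leaves $l,l'$ with private neighbors $p,p'$, then either $\{l,p,l',p'\}$ induces $2P_2$ or $\{c,l,p,p',l'\}$ induces $C_5$. Split graphs contain neither [Földes and Hammer 1977]. □

**Remark 1.** Proposition 1 contradicts Theorem 4 of Camur et al. [2022] unless $\mathcal P=\mathcal{NP}$. The graph constructed in their Appendix C is not split. In their notation, the edge $(d_1,d_3)$ and any edge $(S_i,u_j)$ induce $2P_2$.

**Proposition 2.** *For fixed $r$, an optimal star centered at $c$ can be found in polynomial time on $\mathrm{Br}_r$-free graphs.*

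*Proof.* The center, any $r+1$ leaves, and a private neighbor of one of them would induce $\mathrm{Br}_r$. Thus $|L|\le r$, and enumeration suffices. □

In the other three cases the number of leaves is unbounded. Each algorithm enumerates the small leaf sets and then tries all *guesses* $(L_0,Y)$ of a specified bounded size, where $L_0\subseteq A$ is independent and $Y\subseteq B$. It returns the best star found. Given a guess, put
$$A'=A\setminus(N[L_0]\cup N(Y)),\qquad B'=B\setminus N(L_0).$$
For every independent $I\subseteq A'$, the set $L_0\cup I$ is a feasible leaf set, and
$$f(L_0\cup I)=f(L_0)+|N(I)\cap B'|-|I|. \tag{1}$$
A guess is *consistent* if $L\cap N(Y)\subseteq L_0\subseteq L$. In that case $L\setminus L_0\subseteq A'$, and the private neighbors of these leaves lie in $B'$.

**Proposition 3.** *An optimal star centered at $c$ can be found in polynomial time on $(K_{1,3}+P_2)$-free graphs.*

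*Proof.* Assume $|L|\ge4$. Try all guesses $L_0=\{l_1,\dots,l_4\}$ and $Y=\{p\}$ with $N(p)\cap L_0=\{l_1\}$. By Lemma 1, one of them is consistent.

The claw on $\{c,l_2,l_3,l_4\}$ is anticomplete to $B'\cup\{p\}$, so the latter set is independent. The edge $l_1p$ is then anticomplete to $A'\cup B'$, so $G[A'\cup B']$ is claw-free. In particular, each node of $A'$ has at most two neighbors in $B'$.

Regard the nodes of $A'$ with exactly two such neighbors as the edges of a multigraph on $B'$. If $a$ and $a'$ represent disjoint edges, then $a\not\sim a'$, since otherwise $a$, $a'$, and the two neighbors of $a$ in $B'$ would induce a claw. Thus every matching $I$ is independent in $G$, and $f(L_0\cup I)=f(L_0)+|I|$. For a consistent guess, Lemma 1 shows that $L\setminus L_0$ is a matching. A maximum matching therefore gives an optimal star. □

**Proposition 4.** *For fixed $s\ge1$, an optimal star centered at $c$ can be found in polynomial time on $(S_{1,1,2}+sP_1)$-free graphs.*

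*Proof.* Assume $|L|\ge s+2$. Try all guesses with $s\le|L_0|\le3s$ and $|Y|\le s$. Define
$$B''=\{b\in B':N(b)\cap A'\text{ is a clique}\},\qquad w(a)=|N(a)\cap B''|-1.$$
By (1), every independent $I\subseteq A'$ satisfies $f(L_0\cup I)\ge f(L_0)+w(I)$, with equality if $N(I)\cap B'\subseteq B''$. The graph $G[A']$ is anticomplete to $L_0$ and hence fork-free, so we can maximize $w(I)$ in polynomial time. It remains to exhibit a consistent guess with $N(L)\cap B'\subseteq B''$.

Choose $L_1=\{l_1,\dots,l_{s+2}\}\subseteq L$ and a private neighbor $p$ of $l_1$. Let
$$U=\{b\in B\setminus N(L_1):1\le|N(b)\cap L|\le2\},$$
and let $Y'$ be a maximal independent subset of $U\setminus N(p)$. The fork $(c;\,l_2,l_3;\,l_1,p)$ is anticomplete to $Y'$, so $|Y'|\le s-1$. Set
$$Y=Y'\cup\{p\},\qquad L_0=L_1\cup(L\cap N(Y)).$$
This guess is consistent, and $|L_0|\le s+2+2(s-1)=3s$. Since $Y\cap B'=\emptyset$, maximality implies that every node of $U\cap B'$ has a neighbor in $Y$. With $L_2=L_1\setminus\{l_1\}$, the set
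$$W=A'\cup B'\cup Y\cup(L_0\setminus L_2)$$
is anticomplete to $L_2$. Hence $G[W]$ is fork-free.

Let $b\in N(L)\cap B'$, and suppose that $b$ has no neighbor in $Y$. Then $b\notin U$, so $b$ has three neighbors $l,l',l''\in L\setminus L_0$. A private neighbor $q$ of $l''$ lies in $U\cap B'$ and thus has a neighbor $y\in Y$. If $b\not\sim q$, then $(b;\,l,l';\,l'',q)$ is a fork in $G[W]$. If $b\sim q$, then $(b;\,l,l';\,q,y)$ is one.

Therefore $b$ has a neighbor $y\in Y$, which in turn has a neighbor $l^*\in L_0\setminus L_2$. Two nonadjacent neighbors $a,a'\in A'$ of $b$ would give the fork $(b;\,a,a';\,y,l^*)$ in $G[W]$. Hence $b\in B''$. □

The last case leads to a structured MWIS instance. For MWIS on $S_{1,1,3}$-free graphs, polynomial algorithms are known when an induced biclique is also excluded; see Dabrowski et al. [2016] for unit weights and Chudnovsky and Rzążewski [2026] for general weights. Our instances may contain large bicliques, so we use a partition into cliques that the star provides.

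**Definition 3.** Let the nodes of a graph $\Gamma$ be partitioned into cliques, called *classes*. An edge is *crossing* if its ends lie in different classes. A *cherry* is an induced $P_3$ with two crossing edges. The partition is *tame* if:

- **(T1)** no induced $P_4$ has three crossing edges;
- **(T2)** no cherry is joined by exactly one edge to the ends of a crossing edge disjoint from it.

**Lemma 2.** *Given a graph with a tame partition and nonnegative integer node weights, MWIS can be solved in polynomial time.*

*Proof.* See Appendix A. □

**Proposition 5.** *An optimal star centered at $c$ can be found in polynomial time on $S_{1,1,3}$-free graphs.*

*Proof.* Assume $|L|\ge3$. Try all guesses $L_0=\{l_1,l_2,l_3\}$ and $Y=\{p\}$ with $N(p)\cap L_0=\{l_1\}$. One of them is consistent, and each has the following properties.

1. The node $p$ has no neighbor $b\in B'$. Otherwise $G$ contains $(c;\,l_2,l_3;\,l_1,p,b)$.
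2. If $a\in A'$, $b,b'\in B'$, and $a\sim b\sim b'$, then $a\sim b'$. Otherwise $G$ contains $(c;\,l_1,l_2;\,a,b,b')$.
3. No $a\in A'$ has nonadjacent neighbors $b,b'\in B'$. Otherwise, by Point 1, $G$ contains $(a;\,b,b';\,c,l_1,p)$.

Discard the nodes of $A'$ with no neighbor in $B'$. By Points 2 and 3, for each remaining $a$ the set $K(a)=N(a)\cap B'$ is a component of $G[B']$. Group the nodes of $A'$ into classes according to this component. Obtain $\Gamma$ from $G[A']$ by making each class a clique, and set $w(a)=|K(a)|-1$.

By (1), every independent set $I$ of $\Gamma$ satisfies $f(L_0\cup I)=f(L_0)+w(I)$. For a consistent guess, $L\setminus L_0$ is independent in $\Gamma$ by Lemma 1. In view of Lemma 2, it suffices to show that the partition is tame.

Choose one node in each component of $G[B']$, and let $p_a$ be the one in $K(a)$. Crossing edges of $\Gamma$ are edges of $G$, and nodes that are nonadjacent in $\Gamma$ lie in different classes. An induced path $y,x,u,v$ of $\Gamma$ with three crossing edges would therefore give $(x;\,y,p_x;\,u,v,p_v)$ in $G$. This proves (T1).

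For (T2), suppose that $ta$ is the only edge of $\Gamma$ between a cherry $T\ni t$ and a disjoint crossing edge $ab$. If $ta$ is crossing, then $b,a,t$ and a neighbor of $t$ in $T$ violate (T1). Otherwise $p_t=p_a$, and $G$ contains the following $S_{1,1,3}$.

| Cherry $T$ | $ta\in E(G)$ | $ta\notin E(G)$ |
|---|---|---|
| $y,t,u$ | $(t;\,y,u;\,a,b,p_b)$ | $(t;\,y,u;\,p_t,a,b)$ |
| $y,x,t$ | $(x;\,y,p_x;\,t,a,b)$ | $(x;\,y,p_x;\,t,p_t,a)$ |

Each case is a contradiction. □

### 3.2 $\mathcal{NP}$-Complete Classes

A star is a certificate, so the SDC problem is in $\mathcal{NP}$. We reduce from three $\mathcal{NP}$-complete problems.

- **Vertex Cover.** Does a graph $F$ of maximum degree at most three have a vertex cover of size at most $k$ [Garey et al. 1976]? We assume $|E(F)|\ge12$ and $k\le|V(F)|$.
- **Three-Dimensional Matching.** Given disjoint $q$-element sets $X,Y,Z$ and $\mathcal T\subseteq X\times Y\times Z$, does $\mathcal T$ contain $q$ pairwise disjoint triples [Karp 1972]? We assume $q\ge10$.
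- **Edge Dominating Set.** Does a bipartite graph $F$ have at most $k$ edges whose ends meet every edge? The minimum number of such edges equals the minimum size of a maximal matching. See Yannakakis and Gavril [1980] for this equality and for hardness.

In each reduction, a yes-instance yields a star centered at a node known in advance. The proofs therefore also cover the version with a prescribed center. We repeatedly use the following fact:
$$\delta(S)\le\tau\ \Longrightarrow\ |S|\le\tau\text{ and every set of }\tau+1\text{ nodes meets }N(S). \tag{2}$$

The bipartite part of the next result is Theorem 3 of Camur et al. [2022]. We include it because a variant of their construction also handles $2P_3$.

**Proposition 6.** *The SDC problem is $\mathcal{NP}$-complete on bipartite graphs and on $2P_3$-free graphs.*

*Proof.* Given a Vertex Cover instance, let $\tau=k+2$. Join a node $c$ to an independent set $V(F)\cup\{d\}$. For each $e\in E(F)$, add a set $B_e$ of $\tau+1$ nodes complete to the ends of $e$. Add a set $B_*$ of $\tau+1$ nodes complete to $d$. The resulting graph is bipartite.

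For the second variant, also make each of $\bigcup_eB_e$ and $B_*$ a clique. An induced $2P_3$ cannot contain $c$, because the non-neighbors of $c$ form two anticomplete cliques. It cannot avoid $c$, because $G-c$ is the disjoint union of a clique and a split graph.

In either variant, a vertex cover of size at most $k$, together with $c$ and $d$, is a dominating star with $\delta\le\tau$. Conversely, let $\delta(S)\le\tau$. By (2), $S$ meets both $B_*\cup\{d\}$ and $V(F)\cup\bigcup_eB_e$. The node $c$ separates these sets, so it is the center. By (2) again, the leaves include $d$ and an end of every edge. This gives a vertex cover of size at most $k$. □

The next construction combines the independent set reduction of Vogiatzis and Camur [2019] with an observation of Poljak [1974]: subdividing an edge twice raises the independence number $\alpha$ by exactly one.

**Proposition 7.** *The SDC problem is $\mathcal{NP}$-complete on graphs with no induced $C_4$, $C_5$, $C_6$, or $\mathrm{DS}$.*

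*Proof.* Given a Vertex Cover instance, subdivide each edge of $F$ twice to obtain a graph $F'$ with node set $A$. Partition $A$ into the singletons of $V(F)$ and the adjacent pairs of subdivision nodes. For each part, add two adjacent nodes complete to it, and let $B$ be the set of added nodes. Finally, join a new node $c$ to $A$.

Each leaf of a star centered at $c$ has exactly two neighbors in $B$, and no two leaves share one. Hence
$$\vartheta_c=|A|+\alpha(F')=|A|+|E(F)|+\alpha(F).$$
Any other star has at most five nodes, each with at most two neighbors in $B$. It therefore has at most $|A|+11$ neighbors. Thus the threshold $\ell=|A|+|E(F)|+|V(F)|-k$ is reached if and only if $F$ has a vertex cover of size at most $k$.

An induced cycle of length at least four avoids $B$, whose nodes have clique neighborhoods. It then avoids $c$, which is complete to $A$. So it lies in $F'$ and has length at least nine.

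Only $c$ and nodes of $V(F)$ can be centers of claws, and $V(F)$ is independent in $G$. The branch nodes of an induced $\mathrm{DS}$ would thus be $c$ and some $v\in V(F)$. This is impossible because $N(v)\setminus N[c]$ is a clique. □

**Proposition 8.** *The SDC problem is $\mathcal{NP}$-complete on graphs with no induced $K_{1,4}+P_2$ or $S_{1,1,1,3}$.*

*Proof.* Given a Three-Dimensional Matching instance, take the node set $\{c\}\cup\mathcal T\cup X\cup Y$. Join each triple to $c$, to its elements in $X$ and $Y$, and to all other triples that intersect it.

The leaves of a star centered at $c$ are disjoint triples, and $j$ leaves give $|\mathcal T|+j$ neighbors. The neighborhood of any other node is covered by three cliques. A star centered there has at most four nodes and hence at most $|\mathcal T|+9$ neighbors. So the threshold $\ell=|\mathcal T|+q$ is reached exactly in yes-instances.

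Each of the two forbidden forests has a node of degree four with two adjacent non-neighbors. In $G$, only $c$ can have four independent neighbors, and its non-neighbors are independent. □

The last two reductions must overcome the obstacle in Example 1. Both replace a node $x$ by a *block* $[x]$, which is an independent set or a clique whose members inherit the adjacencies of $x$. Independent blocks preserve $H$-freeness if no two nodes of $H$ have the same open neighborhood. Clique blocks preserve it if no two nodes of $H$ have the same closed neighborhood. In both cases, a copy of $H$ can use only one node per block.

**Proposition 9.** *The SDC problem is $\mathcal{NP}$-complete on graphs with no induced $P_6$ or $2P_2+P_1$.*

*Proof.* Given a Vertex Cover instance, let $\Sigma$ be the split graph with independent set $V(F)$ and clique $E(F)$, in which $v\sim e$ if and only if $v\in e$. Add an independent set $Q=\{q_*\}\cup\{q_v:v\in V(F)\}$. Join $q_*$ to $V(F)$, and join $q_v$ to all nodes of $\Sigma$ outside $N_\Sigma[v]$. Call this graph $G_0$. It has the following property:

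$(*)$ The non-neighbors in $\Sigma$ of each node of $Q$ form a clique.

Let $\tau=k+1$. Obtain $G$ by replacing every node of $V(F)\cup Q$ with an independent block of size $\tau+1$.

*Forbidden subgraphs.* It suffices to examine $G_0$. Suppose that edges $xx'$, $yy'$ and a node $z$ induce $2P_2+P_1$. Since $\Sigma$ is $2P_2$-free and $Q$ is independent, we may assume that $x\in Q$ and $x',y\notin Q$. Applying $(*)$ to $x$ gives $z\in Q$. Then $x'$ and $y$ violate $(*)$ for $z$.

Next, suppose that $v_1,\dots,v_6$ is an induced path. If $v_1\in Q$, then $v_2\notin Q$, and $v_3,\dots,v_6$ splits into a clique in $\Sigma$ and an independent set in $Q$. This forces $v_4,v_5\notin Q$ and $v_3,v_6\in Q$, so $v_2$ and $v_4$ violate $(*)$ for $v_6$. Thus $v_1\notin Q$, and by symmetry $v_6\notin Q$. Now $(*)$ excludes first $v_3,v_4$ and then $v_2,v_5$ from $Q$. The path lies in the split graph $\Sigma$, which is impossible.

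*Correctness.* Let $C$ be a vertex cover of size at most $k$, and note that $|C|\ge2$. A center in $[q_*]$ with one leaf in each $[v]$, $v\in C$, forms a dominating star with $\delta\le\tau$. Conversely, let $\delta(S)\le\tau$. By (2), every block has a neighbor in $S$. There are four possibilities for the center.

1. The center lies in $[q_v]$. No neighbor of $[v]$ is equal or adjacent to it, a contradiction.
2. The center lies in $[v]$. No neighbor of $[q_v]$ is equal or adjacent to it, a contradiction.
3. The center is $e\in E(F)$. Since $[q_*]$ has a neighbor in $S$, some leaf lies in $[v]$ with $v\in e$. That leaf is adjacent to every neighbor of $e$ in the blocks of $Q$, so $S$ avoids those blocks. Also, $S$ contains at most two nodes of the clique $E(F)$. Hence at most four blocks $[u]$, $u\in V(F)$, have a neighbor in $S$. This contradicts $|V(F)|\ge8$.
4. The center lies in $[q_*]$. Let $C$ be the set of nodes of $F$ whose blocks contain a leaf, and let $j$ be the number of edges not covered by $C$. Then $1+|C|+j\le\delta(S)\le k+1$. Adding one end of each uncovered edge to $C$ gives a vertex cover of size at most $k$. □

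**Proposition 10.** *The SDC problem is $\mathcal{NP}$-complete on graphs with no induced $K_{1,4}+2P_1$ or $\mathrm{Br}_3+P_1$.*

*Proof.* Take an Edge Dominating Set instance $(F,k)$ with sides $U,W$ and no isolated nodes. By enumeration, we may assume that no solution has fewer than four edges and that $k\ge4$. We may also assume $|U|,|W|>k$, since otherwise every maximal matching is a solution.

Extend $F$ to a graph $\Theta$ by adding a node $o$ and independent sets $X,U',W'$, each of size $k+1$. Make

- $o$ complete to $U\cup W$;
- $X$ complete to $U\cup W\cup U'\cup W'$;
- $U'$ complete to $W$, and $W'$ complete to $U$.

The graph $\Theta$ is tripartite. Its triangles are the edges of $F$ extended by a node of $X\cup\{o\}$, together with the members of $X\times U\times W'$ and $X\times U'\times W$. Every clique of $\Theta$ lies in a triangle.

Every triangle dominates $\Theta$. Indeed, a triangle meeting $X$ dominates $U\cup W\cup U'\cup W'$ through its node in $X$, and dominates $X\cup\{o\}$ through a node of $F$. A triangle containing $o$ dominates $U\cup W$ through $o$, and the remaining nodes through its edge of $F$.

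We call the nodes of $\Theta$ *points*. Define $G_0$ on the points and triangles of $\Theta$ as follows:

- two distinct points are adjacent if they are nonadjacent in $\Theta$;
- two distinct triangles are adjacent if they intersect;
- a point and a triangle are adjacent if the point is not in the triangle.

Let $\tau=k+1$, and obtain $G$ by replacing every node of $G_0$ with a clique block of size $\tau+1$. The blocks met by a star of $G$ form a star of $G_0$. By (2), $G$ therefore has a star with $\delta\le\tau$ if and only if $G_0$ has a dominating star with at most $k$ leaves.

*Claim. If a star $S$ of $G_0$ is dominating or has at least four leaves, then its center is a point and all its leaves are triangles.*

Let $J$ be the set of leaves that are points, and suppose first that $J\ne\emptyset$. Then $J$ is a clique of $\Theta$. Every triangle leaf contains $J$, so there is at most one. Let $\lambda$ be this leaf if it exists, and otherwise let $\lambda$ be any triangle containing $J$.

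1. Suppose the center is a point $u$. It is not in $J$ and has no $\Theta$-neighbor in $J$, so $u\notin\lambda$. As $\lambda$ dominates $\Theta$, the point $u$ has a $\Theta$-neighbor $g\in\lambda\setminus J$. Then $|J|\le2$, and $S$ does not dominate $g$.
2. Suppose the center is a triangle meeting $\lambda$ in a point $g$. The center avoids $J$, so $g\in\lambda\setminus J$. Again $|J|\le2$, and $S$ does not dominate $g$.
3. Suppose the center is a triangle disjoint from $\lambda$. Then $\lambda$ is not a leaf, so $J$ is the whole leaf set, and $S$ does not dominate $\lambda$.

In each case $S$ has at most three leaves and is not dominating. Finally, suppose that $J=\emptyset$ and the center is a triangle. The leaves are disjoint triangles meeting the center, so there are at most three. Since $|X|,|U|,|W'|\ge5$, some triangle in $X\times U\times W'$ is disjoint from all members of $S$ and is not dominated. This proves the claim.

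*Forbidden subgraphs.* It suffices to examine $G_0$. Each forbidden forest has a node $h$ of degree four and two mutually nonadjacent non-neighbors $y,z$ of $h$, each nonadjacent to at least three neighbors of $h$. By the claim, $h$ is a point and its four neighbors are disjoint triangles. A point is nonadjacent to at most one of these triangles, so $y$ and $z$ are triangles. Both contain $h$, which gives $y\sim z$, a contradiction.

*Correctness.* Let $e_1,\dots,e_j$ be a maximal matching of $F$ with $j\le k$, and choose distinct $x_1,\dots,x_j\in X$. Consider the star with center $o$ and leaves $e_i\cup\{x_i\}$. Triangles avoiding $o$ are adjacent to the center. Triangles containing $o$ meet a leaf, by maximality. Every point avoids one of two disjoint leaves. Hence the star is dominating.

Conversely, take a dominating star with at most $k$ leaves. By the claim, its center is a point $u$ and its leaves are triangles, so every triangle containing $u$ meets a leaf. Suppose $u\ne o$. Then there are two sets among $X,U,W,U',W'$ such that $u$ forms a triangle with any choice of one point from each. Both sets have more than $k$ points, and the leaves cover at most $k$ points of each. This is a contradiction, so $u=o$.

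It follows that every edge of $F$ has an end in a leaf. Each leaf meets $V(F)$ in an edge or a single node. Extending each such single node to an incident edge gives an edge dominating set of size at most $k$. □

### 3.3 Completing the Classification

*Proof of Theorem 1.* Part (a) follows from Propositions 2–5. By Propositions 6–10, the problem is $\mathcal{NP}$-complete on $H$-free graphs whenever $H$ has an induced subgraph listed in Table 1.

**Table 1.** The twelve obstructions.

| Induced subgraph of $H$ | Proposition |
|---|---|
| $C_3$, $2P_3$ | 6 |
| $C_4$, $C_5$, $C_6$, $\mathrm{DS}$ | 7 |
| $K_{1,4}+P_2$, $S_{1,1,1,3}$ | 8 |
| $P_6$, $2P_2+P_1$ | 9 |
| $K_{1,4}+2P_1$, $\mathrm{Br}_3+P_1$ | 10 |

Suppose that $H$ contains none of these graphs. We show that part (a) applies. Every cycle of length at least seven contains an induced $P_6$, so $H$ is a $P_6$-free forest. If $H$ is edgeless, we are done.

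Suppose that two components of $H$ contain edges. Excluding $2P_2+P_1$ shows that there is no third component and that neither component contains $P_4$. Excluding $2P_3$ shows that one component is $P_2$. Thus $H=K_{1,r}+P_2$, and $r\le3$.

Otherwise $H=T+sP_1$, where $T$ is a tree with an edge and $s\ge0$. We distinguish three cases by the diameter of $T$.

1. *Diameter at most two.* Here $T=K_{1,r}$. If $r\le3$, then $T$ is an induced subgraph of the fork. If $r\ge4$, then $s\le1$, and $H$ is an induced subgraph of $\mathrm{Br}_r$.
2. *Diameter three.* Excluding $\mathrm{DS}$ gives $T=\mathrm{Br}_r$. If $r\le2$, then $T$ is an induced subgraph of the fork. If $r\ge3$, then $s=0$.
3. *Diameter four.* Let $v_1,\dots,v_5$ be a longest path. Excluding $2P_2+P_1$ gives $s=0$ and $\deg(v_3)=2$. Excluding $2P_3$ shows that $v_2$ or $v_4$ has degree two. Excluding $S_{1,1,1,3}$ shows that the other has degree at most three. Hence $H$ is an induced subgraph of $S_{1,1,3}$. □

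## 4 Conclusion

We determined the complexity of the SDC problem on every class defined by one forbidden induced subgraph. The tractable cases reduce to enumeration, matching, or MWIS on fork-free graphs, and twelve obstructions account for all the hard cases. We also showed that the problem is polynomial on chordal graphs, and hence on split graphs.

Several of the algorithms have large exponents, so faster versions would be needed in practice. It would also be interesting to classify pairs of forbidden subgraphs. Example 1 suggests that the free and prescribed versions may differ in that setting.

## Appendix A: Proof of Lemma 2

Let $\Gamma$ have a tame partition, and write $Q(v)$ for the class of $v$. All neighborhoods below are taken in $\Gamma$. Tameness passes to induced subgraphs.

The algorithm first applies a variant of the standard contraction of a module to one weighted node, as used for instance by Lozin and Milanič [2008]. It then reduces to claw-free graphs by enumeration. We need three claims.

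**Claim A.1.** *Let $T=(y,x,u)$ be a cherry, and let $vz$ be a crossing edge with $v\notin N[T]$ and $z\in N[T]$. Then $z$ has at least two neighbors in $T$. Moreover, $z$ is complete to $T$ or $z\in Q(x)$.*

*Proof.* We have $z\notin T$, and the first statement follows from (T2). If $z\not\sim x$, then $z$ is adjacent to $y$ and $u$. One of these edges, say $zy$, is crossing, and the path $v,z,y,x$ violates (T1). Thus $z\sim x$. If $zx$ is crossing and $z$ misses an end of $T$, say $u$, then $v,z,x,u$ violates (T1). □

**Claim A.2.** *Let $T=(y,x,u)$ be a cherry, and let $D$ be a component of $\Gamma-N[T]$ containing a crossing edge. Let $D^\circ$ be the set of ends of the crossing edges within $D$. Then $N(D)$ is complete to $D^\circ$.*

*Proof.* Since $D$ is connected and meets at least two classes, every class meeting $D$ also meets $D^\circ$. Let $z\in N(D)$, so that $z\in N(T)$. We first show that:

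(i) some edge $tz$ with $t\in T$ is crossing;

(ii) $z$ is adjacent to both ends or to neither end of each crossing edge within $D$.

Suppose that $Q(z)\cap D=\emptyset$. By Claim A.1, $z$ has two neighbors in $T$, which gives (i). A crossing edge $dd'$ within $D$ with $z\sim d$ and $z\not\sim d'$ would give a path $t,z,d,d'$ violating (T1). This gives (ii).

Suppose instead that $Q(z)$ meets $D$. Then $Q(z)$ avoids $T$, so (i) holds. Choose a crossing edge $dd'$ within $D$ with $d\in Q(z)$. If $z\sim d'$, then $z$ is complete to $T$ by Claim A.1. If $z\not\sim d'$ and $z$ is not complete to $T$, there are adjacent $t_1,t_2\in T$ with $z\sim t_1$ and $z\not\sim t_2$. The cherry $(z,t_1,t_2)$ is then joined to $dd'$ only by $zd$, contrary to (T2). Thus $z$ is complete to $T$ in either case. Applying (T2) to the cherry $(y,z,u)$ gives (ii).

Now let $d\in D$ be any neighbor of $z$, and suppose that $z$ misses some $d'\in Q(d)\cap D^\circ$. Then $z\notin Q(d)$, so $(t,z,d)$ is a cherry. Choose a crossing edge $d'd''$ within $D$. By (ii), $z\not\sim d''$, and by (ii) again, $d\not\sim d''$. The cherry is joined to $d'd''$ only by $dd'$, contrary to (T2).

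Hence, whenever $z$ has a neighbor in $Q\cap D$ for a class $Q$, it is complete to $Q\cap D^\circ$. By (ii), this property passes between classes along the crossing edges of $D$. Since $D$ is connected, $z$ is complete to $D^\circ$. □

Call $\Gamma$ *reduced* if $\Gamma-N[T]$ has no crossing edge for any cherry $T$.

**Claim A.3.** *Let $\Gamma$ be reduced and let $I$ be independent. There is a union $Z$ of at most eight classes such that no cherry of $\Gamma-(Z\cup N(I\cap Z))$ contains a node of $I$.*

*Proof.* The case $|I|\le1$ is immediate. Otherwise choose distinct $v,v'\in I$ with the largest number of common neighbors, and start with $Z=Q(v)\cup Q(v')$. While $\Gamma-(Z\cup N(I\cap Z))$ has a cherry $T_j$ containing some $v_j\in I$, add the three classes of $T_j$ to $Z$. It suffices to show that this happens at most twice.

Suppose that we obtain $T_1,T_2,T_3$, with middle nodes $x_1,x_2,x_3$. Their nine classes are distinct. Moreover, $N[T_j]$ contains none of $v$, $v'$, and $v_i$ for $i<j$.

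Let $z_1$ be a neighbor of $v_1$ in $T_1$. Since $\Gamma$ is reduced, Claim A.1 applies to the crossing edge $v_1z_1$ and shows that $z_1$ is complete to $T_2$ and $T_3$. Thus $z_1$ is a common neighbor of $v_2$ and $v_3$, while $z_1\not\sim v$.

Let $z$ be a common neighbor of $v$ and $v'$. At least one of the two edges is crossing, say $vz$. By Claim A.1, for each $j$ the node $z$ is complete to $T_j$ or lies in $Q(x_j)$. If $z\not\sim v_j$ for some $j\in\{2,3\}$, then $z\in Q(x_j)$, so $z$ is complete to $T_1$. The path $v,z,z_1,v_j$ then violates (T1).

Consequently $N(v_2)\cap N(v_3)$ properly contains $N(v)\cap N(v')$, contrary to the choice of $v$ and $v'$. □

*Proof of Lemma 2.* Write $\alpha_w$ for the maximum weight of an independent set.

Suppose first that $\Gamma$ is reduced. Enumerate all unions $Z$ of at most eight classes and all independent sets $J\subseteq Z$. Since $|J|\le8$, there are polynomially many choices. For each choice, form $\Gamma-(Z\cup N(J))$ and delete every node lying in a cherry of that graph. The remainder has no cherry. It is therefore claw-free, because at most one edge of a claw is not crossing. Solve MWIS on the remainder and add $J$. By Claim A.3, the best resulting set is optimal.

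Otherwise, find $T$ and $D$ as in Claim A.2, and solve MWIS on $D$ recursively. Choose $d\in D^\circ$ and put $R=D\setminus(D^\circ\cup Q(d))$. The set $R$ induces a disjoint union of cliques, so $\alpha_w(R)$ is easy to compute. Let
$$\Gamma'=\Gamma-(D^\circ\setminus\{d\}),\qquad w'(d)=\alpha_w(D)-\alpha_w(R)\ge0,$$
and leave all other weights unchanged.

We verify that $\alpha_{w'}(\Gamma')=\alpha_w(\Gamma)$. The independent sets of $\Gamma$ avoiding $D^\circ$ are exactly those of $\Gamma'$ avoiding $d$. By Claim A.2, an independent set meeting $D^\circ$ avoids $N(D)$, so its weight is at most
$$\beta=\alpha_w(D)+\alpha_w(\Gamma-N[D]).$$
Some independent set of $\Gamma$ has weight $\beta$. In $\Gamma'$, the non-neighbors of $d$ form the two anticomplete sets $R$ and $V(\Gamma)\setminus N[D]$. The best independent set containing $d$ therefore also has weight $\beta$, and the two optima agree.

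Solve $\Gamma'$ recursively. If its solution contains $d$, replace the part in $D$ with the optimal set already found for $D$. The result is optimal for $\Gamma$.

The subproblems $D$ and $\Gamma'$ have disjoint sets of crossing edges. Both sets are nonempty, since $D$ has a crossing edge and $T$ remains in $\Gamma'$. Hence the recursion tree has at most $\max\{1,|E(\Gamma)|\}$ leaves. No weight ever exceeds the original optimum, so the total running time is polynomial. □
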